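\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{e}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{Minimax rates for the Lyapunov exponent of GARCH models\\ with null volatility coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how precisely the top Lyapunov exponent, which governs strict stationarity, can be estimated in a stationary and identifiable GARCH$(p,q)$ model when some coefficients may be zero. The innovations have a finite fourth moment and a bounded density that is regular in scale and bounded away from zero near the origin. The coefficients are always estimable with error $n^{-1/2}$, but the minimax error for the exponent depends on the arithmetic of the active lags. It is of order $1/\log n$ when these lags have a common divisor greater than one. It is $n^{-1/4}$ or $n^{-1/2}$, times an explicit power of $\log n$, when the truth is an overfitted ARCH(1) or ARCH(2) model with a finite fourth moment. For every other zero pattern it is $n^{-1/2}$. In the logarithmic case we find the exact local minimax constant for data with a finite fourth moment, in terms of a Brownian switching problem. For ARCH data in that case, the exponent fitted by self-weighted quasi-maximum likelihood has a discrete limiting distribution. The innovation law is taken as known. The rates persist when it is estimated, provided that the lags have such a common divisor or the data have a finite variance.
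\end{abstract}

\section{Introduction}

Whether a volatility model is strictly stationary, and how fast it forgets a shock, is decided by its top Lyapunov exponent. This paper asks how precisely that number can be learned from data in the GARCH$(p,q)$ model
\begin{equation}\label{model}
y_t=\eta_t\sqrt{h_t},\qquad h_t=\omega+\sum_{i=1}^q\alpha_iy_{t-i}^2+\sum_{i=1}^p\beta_ih_{t-i},
\end{equation}
where $q\ge1$, $p\ge0$, $\omega>0$, $\alpha_i,\beta_i\ge0$, and the $\eta_t$ are independent and identically distributed (i.i.d.). By Bougerol and Picard (1992), model (\ref{model}) has a strictly stationary solution if and only if its exponent $\gamma$ is negative.

In applications the orders are unknown, so some coefficients may be zero. Francq and Zako\"ian (2007) derived the limiting law of the Gaussian quasi-maximum likelihood estimator (GQMLE) in this situation, in general under a sixth moment condition, and Cavaliere et al.\ (2022) developed a bootstrap for it. Jiang, Li and Zhu (2019) removed the moment condition by means of a self-weighted GQMLE (S-GQMLE). They worked with the augmented double autoregressive (ADAR) model, which reduces to (\ref{model}) with $p=0$ when its conditional mean vanishes. Stationarity is the only condition that their theory places on the data. It is then natural to ask how well the data reveal the margin by which this condition holds.

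For first-order models with positive coefficients, $\gamma$ has a $\sqrt n$-consistent and asymptotically normal estimator; see Francq and Zako\"ian (2012) and Guo, Li and Li (2019). The coefficients remain $\sqrt n$-estimable when some of them are zero, and one might expect the same of $\gamma$. This is false. We obtain three groups of results.

First, we find the exact order of the modulus of continuity of $\gamma$ near every zero pattern that has some positive $\alpha_i$. The innovation density is assumed to be bounded, and bounded away from zero near the origin. If the active lags have a common divisor $g\ge2$, a perturbation of size $\eps$ can move $\gamma$ by a multiple of $1/|\log\eps|$, and we identify the multiple for all $g$. Overfitted ARCH(1) and ARCH(2) models have milder singularities. Near all other patterns $\gamma$ is Lipschitz, however many coefficients vanish.

Second, we derive the minimax rates for estimating $\gamma$ in stationary and identifiable models with regular innovations. In particular, no estimator has error $o(1/\log n)$ uniformly near a seasonal pattern, even when the innovations are known to be Gaussian. One self-weighted estimator attains all the rates without knowing the pattern. When $Ey_t^4<\infty$, a simple modification attains the exact local minimax constant at every seasonal pattern.

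Third, we show that for seasonal ARCH data the exponent computed from the S-GQMLE of Jiang, Li and Zhu (2019) converges at rate $\log n$ to a nonnegative law with finitely many atoms. The atom is determined by which null coefficients happen to be estimated as positive.

The first group of results has precedents in the theory of random matrices. The exponent is analytic for strictly positive matrices (Ruelle, 1979). Derrida and Hilhorst (1983) predicted power singularities when entries vanish; see Genovese, Giacomin and Greenblatt (2017) and Havret (2018) for rigorous results. The $1/|\log\eps|$ effect is the coupling sensitivity of Daido (1984), and its heuristic explanation by constrained random walks is familiar in physics (e.g., Livi, Politi and Ruffo, 1992). For certain $2\times2$ matrices it was proved, with finer error terms than ours, by Giacomin and Greenblatt (2022) and Collin et al.\ (2025); see also De Moor, Sadel and Schulz-Baldes (2024). Tall and Viana (2020) gave moduli of continuity for invertible $2\times2$ matrices. We know of no earlier classification over the zero patterns of a GARCH model, and of no earlier minimax theory for its exponent at such patterns.

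Three restrictions should be kept in mind. The results concern the value of $\gamma$, and they do not rule out good tests of its sign. For the overfitted ARCH(1) and ARCH(2) patterns, the rate is shown to be optimal only when $Ey_t^4<\infty$. Finally, the lower bounds pass to every larger model, including the ADAR and ARMA--GARCH models, but we prove no upper bound for ADAR models with a nonzero conditional mean.

Section 2 studies the exponent near null coefficients. Section 3 gives the minimax results, Section 4 treats the S-GQMLE, and Section 5 works out two examples. The theorems are proved in Appendix A and the lemmas in Appendix B.

We write $\|\cdot\|$ for the maximum norm of a vector and the maximal absolute row sum of a matrix, $\|X\|_s=(E|X|^s)^{1/s}$, $\mathbb Z_g$ for the integers modulo $g$, and $\to_{\mathcal L}$ for convergence in distribution. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. The positive constants $c$ and $C$ may change from line to line.

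\section{The exponent near null coefficients}

Let $\theta=(\omega,\alpha',\beta')'$, $r=\max(p,q)$ and $\xi_t=\eta_t^2$. Coefficients beyond the orders are set to zero. Let $A_{t+1}$ be the $r\times r$ matrix with first row $(\alpha_1\xi_t+\beta_1,\dots,\alpha_r\xi_t+\beta_r)$, ones on the subdiagonal, and zeros elsewhere. With $A_{s,t}=A_{s+1}\cdots A_t$, the exponent is
\[
\gamma(\theta)=\lim_{n\to\infty}n^{-1}E\log\|A_{0,n}\|.
\]
It is the growth rate of the recursion (\ref{model}) with $\omega=0$. Hence it coincides with the exponent of Bougerol and Picard (1992), and it does not depend on $\omega$.

Fix $\theta_0=(\omega_0,\alpha_0',\beta_0')'$. Put $\one=(0,1,\dots,1)'$ and $U_\delta=\{\theta:\|\theta-\theta_0\|\le\delta,\ \alpha\ge0,\ \beta\ge0\}$. Two assumptions are in force throughout.

\begin{ass}\label{a1}
$E\eta_t=0$, $E\eta_t^2=1$, and $\eta_t$ has a bounded density $f$ that is bounded away from zero near the origin.
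\end{ass}

\begin{ass}\label{a2}
$\alpha_{i0}>0$ for some $i$.
\end{ass}

Assumption \ref{a1} gives $P(\xi_t\le x)\asymp\sqrt x$ as $x\downarrow0$, and it implies that $\log\xi_t$ has all moments. Assumption \ref{a2} excludes constant volatility.

The set of active lags is $S=\{i:\alpha_{i0}+\beta_{i0}>0\}$. Let
\[
g=\gcd S,\qquad m=\max S,\qquad \ell=\max(q,m+p).
\]
Table \ref{types} assigns to each $\theta_0$ a type and a function $\varpi$. In the short type, the condition $\ell>m$ says that the fitted model has at least one null coefficient.

\begin{table}[ht]
\centering
\caption{The three types of zero pattern}\label{types}
\smallskip
\begin{tabular}{llll}
\hline
Type & Definition & $\varpi(\eps)$ & Order of $\varpi(n^{-1/2})$\\
\hline
Seasonal & $g\ge2$ & $1/|\log\eps|$ & $1/\log n$\\
Short & $\beta_0=0$, $S=\{1\}$ or $\{1,2\}$, $\ell>m$ & $\eps^{m/2}|\log\eps|^{\ell-2}$ & $n^{-m/4}(\log n)^{\ell-2}$\\
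Regular & all other cases & $\eps$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{table}

\begin{thm}\label{modulus}
Suppose that Assumptions \ref{a1}--\ref{a2} hold. Then there are $\delta,c,C>0$ such that, for all small $\eps>0$,

$\mathrm{(i)}$ $|\gamma(\theta)-\gamma(\tilde\theta)|\le C\varpi(\eps)$ whenever $\theta,\tilde\theta\in U_\delta$ and $\|\theta-\tilde\theta\|\le\eps$;

$\mathrm{(ii)}$ $\gamma(\theta_0+\eps\one)-\gamma(\theta_0)\ge c\varpi(\eps)$.
\end{thm}

The two singular types have different causes. Volatility travels along chains of active lags, and there are $m$ disjoint chains. When $\beta_0=0$, the flow is interrupted if each chain meets an innovation close to zero, and a small new coefficient then provides a bypass. Such interruptions are frequent enough to destroy the Lipschitz property only when $m\le2$. In the seasonal type, the series splits into $g$ independent subseries with the same exponent. A coefficient of size $\eps$ lets volatility pass from one subseries to another at a logarithmic cost $|\log\eps|$. Random fluctuations repay this cost within a time of order $|\log\eps|^2$.

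The second mechanism leads to an exact constant. Let $B_a$, $a\in\mathbb Z_g$, be independent standard Brownian motions. For $R\subset\mathbb Z_g\setminus\{0\}$ and $x>0$, define
\begin{equation}\label{G}
G_T(x)=\sup\Big\{\sum_{i=0}^k\big[B_{a_i}(t_{i+1})-B_{a_i}(t_i)\big]-xk\Big\},\qquad
v_g(R)=\lim_{T\to\infty}\frac{EG_T(1)}{T}.
\end{equation}
The supremum is over all \emph{switching rules}, that is, over $k\ge0$, times $0=t_0\le\dots\le t_{k+1}=T$, and $a_0,\dots,a_k\in\mathbb Z_g$ with $a_i-a_{i-1}\in R$. Write $v_g^*=v_g(\mathbb Z_g\setminus\{0\})$. Let $Z_{s,t}$ be the upper left entry of $A_{s,t}$, and put
\[
\sigma^2=\lim_{n\to\infty}(gn)^{-1}\var\{\log Z_{0,gn}(\theta_0)\}.
\]
By Lemma \ref{clt}, this limit exists and is positive. If $\alpha_{g0}$ is the only positive coefficient, then $\sigma^2=\var(\log\xi_t)/g$.

\begin{thm}\label{seasonal}
Suppose that Assumptions \ref{a1}--\ref{a2} hold and $\theta_0$ is seasonal. As $L\to\infty$, let $\theta_L$ be obtained from $\theta_0$ by changing each positive coefficient by $o(1/L)$ and setting each member of a fixed set of null coefficients to $\exp\{-(1+o(1))L\}$. Let $R$ be the set of nonzero residues modulo $g$ of the lags of these null coefficients. Then,

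$\mathrm{(i)}$ $v_g(R)$ is well defined and finite, and $L\{\gamma(\theta_L)-\gamma(\theta_0)\}\to\sigma^2v_g(R)$;

$\mathrm{(ii)}$ $v_g(R)$ is nondecreasing in $R$, $v_g(\emptyset)=0$, and $v_g(\{j\})=1-1/k$, where $k$ is the order of $j$ in $\mathbb Z_g$.
\end{thm}

In particular, $v_2^*=1/2$, and $v_g(R)\ge1/2$ for every nonempty $R$. Neither theorem of this section requires stationarity.

\section{Minimax estimation}

Let $P_\theta$ be the law of a sample $y_1,\dots,y_n$ from the stationary solution of (\ref{model}). Write $\alpha(z)=\sum_i\alpha_iz^i$ and $\beta(z)=\sum_i\beta_iz^i$. We need two more assumptions.

\begin{ass}\label{a3}
$\gamma(\theta_0)<0$. If $p\ge1$, then $\alpha_0(z)$ and $1-\beta_0(z)$ have no common root and $\alpha_{q0}+\beta_{p0}>0$.
\end{ass}

\begin{ass}\label{a4}
$E\eta_t^4<\infty$, and $\int\{\sqrt{f(x)}-\sqrt{f(x/s)/s}\}^2dx\le C(s-1)^2$ for all $s\ge1$.
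\end{ass}

Assumption \ref{a3} is the usual stationarity and identifiability condition, and it extends to all of $U_\delta$ when $\delta$ is small. Stationarity implies $\beta(1)<1$ and $E|y_t|^{2\iota}<\infty$ for some $\iota>0$ (Bougerol and Picard, 1992; Berkes, Horv\'ath and Kokoszka, 2003). The inequality in Assumption \ref{a4} holds when the Fisher information for scale is finite. Assumptions \ref{a1} and \ref{a4} cover the normal law and the standardized Student laws with more than four degrees of freedom. Moment conditions on $y_t$ below refer to $\theta_0$.

We measure the difficulty of the problem on a parameter set $U$ by the minimax error
\[
\mathcal E_n(U)=\inf\Big\{x>0:\ \inf_{\tilde\gamma_n}\sup_{\theta\in U}P_\theta\big(|\tilde\gamma_n-\gamma(\theta)|>x\big)\le\tfrac14\Big\},
\]
where $\tilde\gamma_n$ ranges over all estimators, including those that use the density $f$.

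Our estimator uses the self-weighting idea of Ling (2005, 2007). Let $\Theta$ be a compact convex subset of $\{\omega>0,\ \alpha\ge0,\ \beta\ge0,\ \beta(1)<1\}$ that contains $U_\delta$ for some $\delta>0$. Define $\psi_0(\theta)=\omega/\{1-\beta(1)\}$ and $\sum_{k\ge1}\psi_k(\theta)z^k=\alpha(z)/\{1-\beta(z)\}$. By Cauchy's estimates, we can choose $\rho\in(0,1)$ with $|\psi_k|+\|\partial\psi_k/\partial\theta\|\le C\rho^{2k}$ on $\Theta$. Put
\[
\tilde h_t(\theta)=\psi_0(\theta)+\sum_{k=1}^{t-1}\psi_k(\theta)y_{t-k}^2,\qquad
w_t=\Big(1+\sum_{k=1}^{t-1}\rho^ky_{t-k}^2\Big)^{-2},
\]
and
\[
\hat\theta_n=\arg\min_{\theta\in\Theta}\sum_{t=1}^nw_t\{y_t^2-\tilde h_t(\theta)\}^2.
\]
When $f$ is known, we estimate the exponent by $\gamma(\hat\theta_n)$. Otherwise we use $\hat\gamma_n$, the exponent at $\hat\theta_n$ computed with the law of $\xi_t$ replaced by the empirical law of $y_t^2/\tilde h_t(\hat\theta_n)$, $1\le t\le n$.

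\begin{thm}\label{rates}
Suppose that Assumptions \ref{a1}--\ref{a2} and \ref{a3}--\ref{a4} hold. Then, for all small $\delta>0$, as $n\to\infty$,

$\mathrm{(i)}$ $\gamma(\hat\theta_n)-\gamma(\theta)=O_p\{\varpi(n^{-1/2})\}$ under $P_\theta$, uniformly in $\theta\in U_\delta$;

$\mathrm{(ii)}$ the same holds for $\hat\gamma_n$ if $\theta_0$ is seasonal or $Ey_t^2<\infty$;

$\mathrm{(iii)}$ the minimax error satisfies
\[
\mathcal E_n(U_\delta)\asymp
\begin{cases}
1/\log n,&\text{if $\theta_0$ is seasonal},\\
n^{-m/4}(\log n)^{\ell-2},&\text{if $\theta_0$ is short and $Ey_t^4<\infty$},\\
n^{-1/2},&\text{if $\theta_0$ is regular}.
\end{cases}
\]
\end{thm}

Thus the logarithmic rate holds at every seasonal pattern that satisfies our assumptions, whatever the tails of $y_t$.

To find the best constant, put $\kappa_n=n^{-1/2}\log n$ and
\[
\gamma_n^-=\gamma\big((\hat\theta_n-\kappa_n\one)_+\big),\qquad
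\gamma_n^+=\gamma(\hat\theta_n+\kappa_n\one),\qquad
\bar\gamma_n=(\gamma_n^-+\gamma_n^+)/2,
\]
where the positive part is taken coordinatewise.

\begin{thm}\label{constant}
Suppose that the conditions of Theorem \ref{rates} hold and $\theta_0$ is seasonal. Let $M>0$. Then,

$\mathrm{(i)}$ if $E|y_t|^{2\iota}<\infty$ with $0<\iota\le2$, we have $\liminf_n(\log n)\,\mathcal E_n(U_{M/\sqrt n})\ge\iota\sigma^2v_g^*/2$;

$\mathrm{(ii)}$ for every $x>1$, $\sup_{\theta\in U_{M/\sqrt n}}P_\theta\{|\bar\gamma_n-\gamma(\theta)|>x\sigma^2v_g^*/\log n\}\to0$.

\noindent Consequently, if $Ey_t^4<\infty$, then $(\log n)\,\mathcal E_n(U_{M/\sqrt n})\to\sigma^2v_g^*$.
\end{thm}

The proof also shows that $[\gamma_n^-,\gamma_n^+]$ covers $\gamma(\theta)$ with probability tending to one, uniformly on $U_\delta$. Its length at a seasonal $\theta_0$ is $\{2\sigma^2v_g^*+o_p(1)\}/\log n$. When $Ey_t^4<\infty$, this length cannot be improved. Indeed, an interval with uniform asymptotic level $1-a$ must contain the exponents of both points used in the proof of (i), with $P_{\theta_0}$-probability at least $1-2a-o(1)$.

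\section{The exponent fitted by the S-GQMLE}

Let $p=0$, so that the data follow an ADAR model whose conditional mean coefficients are zero. Suppose that an ADAR model of volatility order $q$ is fitted by the S-GQMLE $\hat\vartheta_n$ of Jiang, Li and Zhu (2019). Let $\vartheta_0$ be the true ADAR parameter and $F_n$ the objective function. Their Assumptions 2.1--2.4 require stationarity, a compact rectangular parameter space, a suitable weight function, and nondegenerate innovations with a finite fourth moment. Under these assumptions, their Theorem 2.1 and Lemma B.4 give the following facts.
\begin{itemize}
\item The Hessian of $F_n$, evaluated along any consistent sequence, converges in probability to a positive definite matrix $J$.
\item $-J^{-1}\sqrt n\,\nabla F_n(\vartheta_0)\to_{\mathcal L}\mathcal Z$, a centered normal vector with nonsingular covariance.
\item $\sqrt n(\hat\vartheta_n-\vartheta_0)\to_{\mathcal L}\lambda^\Lambda$, the minimizer of $(\mathcal Z-\lambda)'J(\mathcal Z-\lambda)$ over the cone $\Lambda$ in which the coordinates of the null volatility coefficients are nonnegative.
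\end{itemize}
Here we assume that $\vartheta_0$ meets the boundary of the parameter space only through its null volatility coefficients. Let $\check\theta_n$ be the volatility part of $\hat\vartheta_n$, and let $\lambda^\Lambda_j$ be the coordinate of $\lambda^\Lambda$ that belongs to $\alpha_j$.

\begin{thm}\label{plugin}
Suppose that the preceding conditions and Assumptions \ref{a1}--\ref{a2} hold, and that $\theta_0$ is seasonal. Then, as $n\to\infty$,
\[
(\log n)\{\gamma(\check\theta_n)-\gamma(\theta_0)\}\to_{\mathcal L}2\sigma^2v_g(R),
\]
where $R$ is the random set $\{j\bmod g:\ \alpha_{j0}=0,\ \lambda_j^\Lambda>0\}\setminus\{0\}$.
\end{thm}

The sizes of the spurious estimates have disappeared from the limit. To first order the error is never negative, so the fitted model can only overstate the persistence of volatility.

\section{Two examples}

All three types occur in the ARCH(3) model. Table \ref{arch3} lists the rates given by Theorem \ref{rates}.

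\begin{table}[ht]
\centering
\caption{Minimax error for $\gamma$ in the ARCH(3) model when $Ey_t^4<\infty$}\label{arch3}
\smallskip
\begin{tabular}{ll}
\hline
Active lags & Order of $\mathcal E_n(U_\delta)$\\
\hline
$\{1,3\}$, $\{2,3\}$, $\{1,2,3\}$ & $n^{-1/2}$\\
$\{1,2\}$ & $n^{-1/2}\log n$\\
$\{1\}$ & $n^{-1/4}\log n$\\
$\{2\}$, $\{3\}$ & $1/\log n$\\
\hline
\end{tabular}
\end{table}

Next, let $\eta_t$ be standard normal and $h_t=\omega+\alpha_1y_{t-1}^2+\alpha_sy_{t-s}^2$ with $s\ge2$. Then $\var(\log\xi_t)=\pi^2/2$. With $\alpha^*=\exp(-E\log\xi_t)\approx3.56$, Theorem \ref{seasonal} gives
\[
\gamma=\frac1s\log\frac{\alpha_s}{\alpha^*}+\frac{(s-1)\pi^2+o(1)}{2s^2|\log\alpha_1|}\qquad\text{as }\alpha_1\downarrow0.
\]
By the scaling property (F3) below, this is locally uniform in $\alpha_s>0$. Hence the stationarity region has an exponentially thin cusp. As $\alpha_s\uparrow\alpha^*$, its boundary is
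\[
\alpha_1=\exp\Big\{-\frac{(s-1)\pi^2+o(1)}{2s\log(\alpha^*/\alpha_s)}\Big\}.
\]
Take now $s=2$, $\alpha_{10}=0$ and $0<\alpha_{20}<\alpha^*$. The limit in Theorem \ref{plugin} equals $0$ or $\pi^2/4$, each with probability $1/2$. If $3\alpha_{20}^2<1$, the local minimax error is asymptotic to $\pi^2/(8\log n)$.

\appendix
\section{Proofs of theorems}

An $\alpha$-step of length $i$ from the site $t\in\mathbb Z$ leads to $t+i$ and has weight $\alpha_i\xi_t$. A $\beta$-step of length $i$ has weight $\beta_i$. A path is a sequence of steps, and its weight is the product of their weights. Expanding the matrix product shows that $Z_{s,t}$ is the total weight of the paths from $s$ to $t$. Here $Z_{s,s}=1$, and we set $Z_{s,t}=0$ for $s>t$. When $\gamma<0$, the stationary solution is $h_t=\omega\sum_{s\le t}Z_{s,t}$. Put $K_t=1+|\log\xi_t|$. We use three elementary facts.

\begin{itemize}
\item[(F1)] $Z_{s,u}\ge Z_{s,t}Z_{t,u}$. By superadditivity and subadditivity, $E\log Z_{0,n}\le n\gamma\le E\log\|A_{0,n}\|$.
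\item[(F2)] For $n\ge r$, splitting at the first and last visits to the first coordinate gives
\[
\|A_{0,n}\|\le C\sum_{0\le s<r}\ \sum_{n-r<t\le n}Z_{s,t}(1+\xi_t),
\]
uniformly on bounded parameter sets.
\item[(F3)] $\gamma$ is nondecreasing in each coefficient. Multiplying the coefficients by factors in $[e^{-x},e^x]$ changes $\gamma$ by at most $x$. Multiplying $\alpha_i$ and $\beta_i$ by $e^{ix}$ for all $i$ multiplies $Z_{s,t}$ by $e^{(t-s)x}$ and adds $x$ to $\gamma$.
\end{itemize}
We always take $\delta$ so small that on $U_{2\delta}$ every positive coordinate of $\theta_0$ keeps at least half its value.

\subsection*{Proof of Theorem \ref{modulus}}

\emph{Step 1: a bound for every type.} The exponent is bounded on $U_\delta$. Given $\theta,\tilde\theta\in U_\delta$ at distance at most $\eps$, rescale both by (F3) so that $\gamma(\theta)=0$. Their distance is then at most $e^{-L}:=C\eps$. By (F1) and Lemma \ref{fluct}(ii) with $n=\lceil L^2\rceil$,
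\[
\gamma(\tilde\theta)-\gamma(\theta)\le C/L\le C/|\log\eps|.
\]
Hence $\gamma$ is continuous on $U_\delta$, and (i) holds for the seasonal type. For that type, (ii) follows from Theorem \ref{seasonal}, whose proof does not use the present theorem.

\emph{Step 2: the regular type.} Part (ii) follows from Lemma \ref{clt}(iii) and monotonicity. If $\beta_0=0$ and $m\le2$, then the model has no null coefficient, and (i) follows from (F3). Otherwise Lemma \ref{window}(i) applies. At a point of $U_\delta$ with all coefficients positive,
\[
\frac{\partial\log Z_{0,n}}{\partial\alpha_j}=\sum_{t=0}^{n-j}\frac{\xi_tZ_{0,t}Z_{t+j,n}}{Z_{0,n}},
\]
and the derivative in $\beta_j$ is the same without $\xi_t$. Each summand is at most the reciprocal of the coefficient concerned. It is also at most $Q_t$ when $W_t\le\min(t,n-t)$. Therefore the partial derivatives of $E\log Z_{0,n}$ lie between $0$ and $nEQ_0+o(n)$, uniformly on any segment between two such points. Integrate along the segment, divide by $n$, and use Lemma \ref{fluct}(i). This proves (i) for points with positive coefficients, with a constant that does not depend on the points. Continuity gives (i) on $U_\delta$.

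\emph{Step 3: the upper bound for the short type.} For $k\ge0$ and $z_1,\dots,z_k>0$, consider the increasing sequences from $0$ to $k+1$ with increments in $S$. Let $\Pi(z_1,\dots,z_k)$ be the largest product of the $z_i$ over the interior points of such a sequence. On $U_{2\delta}$,
\begin{equation}\label{Pi}
Z_{t,t+j}\ge c\,\xi_t\,\Pi(\xi_{t+1},\dots,\xi_{t+j-1})\qquad(1\le j\le\ell).
\end{equation}
At $\theta_0$ the reverse inequality holds with $C$ in place of $c$.

By monotonicity, it suffices to bound the effect of raising one coefficient by $\eps$ within $U_{2\delta}$. We raise it at one site $t$ at a time. Both (\ref{Pi}) and Lemma \ref{window} remain valid for the resulting site-dependent coefficients.

Raising $\alpha_j$ at $t$ multiplies $Z_{0,n}$ by
\[
1+\eps\xi_tZ_{0,t}Z_{t+j,n}/Z_{0,n}\le1+\eps\xi_t/Z_{t,t+j}\le1+C\eps/\Pi(\xi_{t+1},\dots,\xi_{t+j-1}).
\]
Raising $\beta_j$ at $t$ multiplies it by at most
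\begin{equation}\label{betafactor}
1+\eps Z_{0,t}/Z_{0,t+j}\le1+C\eps/(\xi_t\cdots\xi_{t+j-1}).
\end{equation}
If $m=1$, the last product is $\Pi(\xi_t,\dots,\xi_{t+j-1})$. If $m=2$, take $Q_t$ and $W_t$ from Lemma \ref{window}(ii), and put $\zeta=\xi_{t-1}/\{Q_t(1+\xi_{t-1})\}$. This variable is independent of $\xi_t,\xi_{t+1},\dots$, and $P(\zeta\le x)\le C\sqrt x\,EQ_t^{1/2}$. On $\{W_t\le t\}$,
\[
\frac{Z_{0,t+j}}{Z_{0,t}}\ge\max\Big\{Z_{t,t+j},\ \frac{Z_{t-1,t+j}}{Q_t(1+\xi_{t-1})}\Big\}\ge c\,\Pi(\zeta,\xi_t,\dots,\xi_{t+j-1}).
\]
By (\ref{betafactor}), the events $\{W_t>t\}$ contribute $o(n)$ to the total change of $E\log Z_{0,n}$.

In each case $\Pi$ has at most $\ell-1$ arguments. If it has fewer than $m$, then $\Pi\ge1$. Otherwise Lemma \ref{tail} applies. Thus $E\log Z_{0,n}$ increases by at most $Cn\varpi(\eps)+o(n)$, which proves (i).

\emph{Step 4: the lower bound for the short type.} At $\theta_0+\eps\one$ there is a bypass from $t$ to $t+\ell$ of weight at least $c\eps\xi_t$. It is an $\alpha$-step of length $\ell$ if $\ell=q$. Otherwise it is an $\alpha$-step of length $m$ followed by a $\beta$-step of length $p$. Start from the paths of $\theta_0$, and admit the bypasses from the sites $t\in(\ell+2)\mathbb Z\cap[0,n-\ell]$ one at a time. The final total weight is at most $Z_{0,n}(\theta_0+\eps\one)$.

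Let $Z$ denote the total weights just before the bypass from $t$ is admitted. No admitted bypass jumps over $t$ or $t+\ell$. A path can therefore miss $s\in\{t,t+\ell\}$ only if $m=2$ and it steps from $s-1$ to $s+1$. Replacing this step by two unit steps multiplies its weight by $\alpha_{10}^2\xi_s/\alpha_{20}$. These replacements are at most four-to-one. Hence
\[
Z_{0,t}Z_{t,t+\ell}Z_{t+\ell,n}\ge cZ_{0,n}\qquad\text{on }\{\xi_t\ge1,\ \xi_{t+\ell}\ge1\}.
\]
On this event the new bypass multiplies $Z_{0,n}$ by at least
\[
1+c\eps\xi_t/Z_{t,t+\ell}\ge1+c\eps/\Pi(\xi_{t+1},\dots,\xi_{t+\ell-1}).
\]
The event has positive probability and is independent of the last expression. Sum the expected logarithms over $t$ and apply Lemma \ref{tail} with $k=\ell-1$. This gives (ii). \hfill$\square$

\subsection*{Proof of Theorem \ref{seasonal}}

(i) We first study (\ref{G}). For a martingale $X$ on $[0,T]$, let $V(X)$ be the supremum over partitions of $\sum|X(t_{i+1})-X(t_i)|^3$. The inequality of L\'epingle (1976) gives $\|V(X)\|_{4/3}\le C\|X(T)\|_4^3$. Since $z-x\le|z|^3/x^2$,
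\begin{equation}\label{Gbound}
B_0(T)\le G_T(x)\le x+x^{-2}\sum_aV(B_a).
\end{equation}
So $G_T(x)$ is integrable. It is subadditive over time intervals, and hence $v_g(R)$ exists and is finite. Brownian scaling gives $EG_T(x)/T\to v_g(R)/x$.

Let $H$ be the subgroup generated by $R$, and let $G_T^H(x)$ be the supremum over rules that stay in $H$. Then $G_T(x)$ is the maximum of copies of $G^H_T(x)$, one for each coset. By the subadditive ergodic theorem, each copy divided by $T$ converges in mean to the same constant as $T\to\infty$ through the integers. Thus $EG_T^H(x)/T\to v_g(R)/x$ as well.

By (F3), we may assume that $\gamma(\theta_0)=0$ and that $\theta_L$ agrees with $\theta_0$ in the positive coefficients of $\theta_0$. Fix $T$, put $n=g\lfloor TL^2/g\rfloor$, and use the coupling of Lemma \ref{clt}(ii). Call a step \emph{weak} if its coefficient is null at $\theta_0$ and positive at $\theta_L$. Almost surely, all weak steps in $[0,n]$ have weight $\exp\{-(1+o(1))L\}$, uniformly.

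Consider the paths between two sites appearing in (F2) that have $k$ weak steps. There are at most $(2rn)^k$ choices of the positions and kinds of these steps. Fix one. The remaining $k+1$ stretches are paths of $\theta_0$, so each stays in one residue class. Consecutive classes differ by an element of $R\cup\{0\}$. Extend the stretches so that they fill $[0,TL^2]$. By uniform continuity, this changes each rescaled Brownian increment by $o(1)$. For $0<x<1$, (\ref{coupling}) now bounds the total weight of these paths by
\[
\exp\big[L\{\sigma G_T((1-x)/\sigma)-xk+(k+1)o(1)\}\big],
\]
where $o(1)$ is uniform in $k$ and in the choice. Since $\log n=o(L)$, summing over the choices and over $k$ gives
\[
\limsup_LL^{-1}\log\|A_{0,n}(\theta_L)\|\le\sigma G_T((1-x)/\sigma)\quad\text{almost surely}.
\]
The positive parts of the variables on the left are uniformly integrable, by Lemma \ref{fluct}(ii) applied with $L/2$. Hence (F1) gives $\limsup_LL\gamma(\theta_L)\le\sigma EG_T((1-x)/\sigma)/T$. Letting $T\to\infty$ and then $x\to0$ yields the upper bound $\sigma^2v_g(R)$.

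For the lower bound, take a rule in $H$. Adding at most $g$ switches at each end makes it start and finish at the residue $0$. An arbitrarily small change makes its times strictly increasing. Follow this rule by paths of $\theta_0$ joined by weak steps, placed within a bounded distance of the sites $t_iL^2$. Then (F1) and Lemma \ref{clt}(ii) give
\[
\liminf_LL^{-1}\log Z_{0,n}(\theta_L)\ge\sigma G^H_T(1/\sigma)-2g\quad\text{almost surely}.
\]
The variables on the left are at least $L^{-1}\log Z_{0,n}(\theta_0)$, whose fourth moments are bounded. Fatou's lemma and (F1) give $\liminf_LL\gamma(\theta_L)\ge\{\sigma EG_T^H(1/\sigma)-2g\}/T$. Let $T\to\infty$.

(ii) Monotonicity is clear, and $G_T^H=B_0(T)$ when $R=\emptyset$. When $R=\{j\}$, the group $H$ is a directed cycle of length $k$. We may therefore take $g=k$ and $j=1$.

Let $N_a$, $a\in\mathbb Z_k$, be independent unit Poisson processes, and let $d\ge1$ be an integer. Define $\tilde G_T(d)$ as in (\ref{G}), with $t-N_a(t)$ in place of $B_a(t)$. Let $t+Y_a(t)$ be the best value of a rule on $[0,t]$ that ends at $a$. Then $Y_a(0)=0$, and $Y_a$ changes only at a jump of $N_a$. At such a jump it becomes $\max(Y_a-1,Y_{a-1}-d)$.

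The gaps $Y_a-Y_{a-1}+d$ are nonnegative integers with sum $kd$. A jump of $N_a$ moves one unit from gap $a$ to gap $a+1$, unless gap $a$ is empty. This is a closed cyclic queue. It is irreducible, and each state has equal total rates of entry and exit. Its invariant law is therefore uniform, and under this law a given gap is empty with probability $u_d=(k-1)/(kd+k-1)$. It follows that $E\tilde G_T(d)/T\to u_d$.

Now $E\tilde G_T(d)$ is subadditive in $T$. Also $E\tilde G_T(d)-kd$ is superadditive, because any two rules can be joined by at most $k$ switches. Hence
\[
0\le d^{-1}E\tilde G_{Td^2}(d)-Tdu_d\le k.
\]
The variable $d^{-1}\tilde G_{Td^2}(d)$ is the functional (\ref{G}), with cost $1$, of the martingales $\{d^2t-N_a(d^2t)\}/d$. Couple these martingales so that they converge uniformly on $[0,T]$ to the $B_a$ as $d\to\infty$. For $0<x<1$, the variable eventually lies between $G_T(1+x)-x$ and $G_T(1-x)+x$. It is uniformly integrable by the analogue of (\ref{Gbound}). Since $du_d\to1-1/k$,
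\[
EG_T(1+x)-x-k\le T(1-1/k)\le EG_T(1-x)+x.
\]
Divide by $T$, and let $T\to\infty$ and then $x\to0$. \hfill$\square$

\subsection*{Proof of Theorem \ref{rates}}

(i) Combine Lemma \ref{rootn} with Theorem \ref{modulus}(i), applied on a larger neighborhood. Note that $\varpi(M\eps)\asymp\varpi(\eps)$ for fixed $M$.

(ii) Every entry of $A_{0,n}$ is affine in each $\xi_t$, with nonnegative coefficients. Replacing the $\xi_t$ by other values $\xi_t^*$ thus changes $\log\|A_{0,n}\|$ by at most $\sum_t|\log\xi_t-\log\xi_t^*|$. So the exponent is $1$-Lipschitz in the law of $\log\xi_t$ for the Wasserstein distance of order one. If $F$ is the distribution function of $\log\xi_t$, the expected distance from $F$ to its empirical counterpart is at most $n^{-1/2}\int\sqrt{F(1-F)}$, and this integral is finite. Hence
\[
|\hat\gamma_n-\gamma(\hat\theta_n)|\le O_p(n^{-1/2})+\frac1n\sum_{t=1}^n|\log\tilde h_t(\hat\theta_n)-\log h_t|.
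\]
Choose $\iota\in(0,1]$ such that $E|y_t|^{2\iota}$ is finite at the upper corner of $U_\delta$. By monotonicity, this moment is bounded on $U_\delta$. If $Ey_t^2<\infty$ at $\theta_0$, then $\alpha_0(1)+\beta_0(1)<1$, and we can take $\iota=1$ for small $\delta$. Both variances in the last sum are bounded away from zero. Its $t$th term is therefore at most
\[
C|\tilde h_t(\hat\theta_n)-h_t|^\iota\le C\|\hat\theta_n-\theta\|^\iota w_t^{-\iota/2}+C\Big(\rho^t\sum_{k\ge0}\rho^ky_{-k}^2\Big)^\iota.
\]
The average is $O_p(n^{-\iota/2})$, uniformly on $U_\delta$. In both stated cases this is $O_p\{\varpi(n^{-1/2})\}$.

(iii) The upper bounds follow from (i). Suppose that $\theta_0$ and $\theta_n$ belong to a set $U$, and that the total variation distance between $P_{\theta_n}$ and $P_{\theta_0}$ tends to zero. If $2x<|\gamma(\theta_n)-\gamma(\theta_0)|$, the two probabilities that an estimator errs by more than $x$ add up to at least $1-o(1)$. Hence, for large $n$,
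\begin{equation}\label{twopoint}
\mathcal E_n(U)\ge|\gamma(\theta_n)-\gamma(\theta_0)|/2.
\end{equation}
This is Le Cam's two-point argument.

For the seasonal type, the lower bound follows from Theorem \ref{constant}(i), since some fractional moment is finite. For the other types, let $\eps_n=o(n^{-1/2})$ be positive. In the short type, use Lemma \ref{tv}(a) with $\iota=2$ and Theorem \ref{modulus}(ii). In the regular type, use Lemmas \ref{tv}(b) and \ref{clt}(iii). In both cases (\ref{twopoint}) gives $\mathcal E_n(U_\delta)\ge c\varpi(\eps_n)$ for large $n$. As $\sqrt n\,\eps_n$ may tend to zero arbitrarily slowly, $\liminf_n\mathcal E_n(U_\delta)/\varpi(n^{-1/2})>0$. \hfill$\square$

\subsection*{Proof of Theorem \ref{constant}}

The lags $1,\dots,g-1$ are all present in the model and null at $\theta_0$. A perturbation of all null coefficients therefore has $R=\mathbb Z_g\setminus\{0\}$.

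(i) Let $\eps_n=n^{-1/\iota}/\log n$ and $\theta_n=\theta_0+\eps_n\one$. Then $\theta_n\in U_{M/\sqrt n}$ for large $n$. Theorem \ref{seasonal} gives
\[
\gamma(\theta_n)-\gamma(\theta_0)=\{\iota\sigma^2v_g^*+o(1)\}/\log n.
\]
Apply Lemma \ref{tv}(a) and (\ref{twopoint}).

(ii) By Lemma \ref{rootn}, the event $\{\|\hat\theta_n-\theta\|\le\kappa_n/2\}$ has probability tending to one, uniformly on $U_\delta$. On this event $\gamma_n^-\le\gamma(\theta)\le\gamma_n^+$ by monotonicity. If $\theta\in U_{M/\sqrt n}$ and $n$ is large, we also have $\|\hat\theta_n-\theta_0\|\le\kappa_n$ on it. The null coefficients of $\theta_0$ then vanish in $(\hat\theta_n-\kappa_n\one)_+$ and lie in $[\kappa_n,2\kappa_n]$ in $\hat\theta_n+\kappa_n\one$. By (F3) and Theorem \ref{seasonal} with $L=\frac12\log n$,
\[
\gamma_n^-=\gamma(\theta_0)+O(\kappa_n),\qquad\gamma_n^+=\gamma(\theta_0)+\{2\sigma^2v_g^*+o(1)\}/\log n,
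\]
uniformly on the event. The error of the midpoint is at most half the length of the interval. \hfill$\square$

\subsection*{Proof of Theorem \ref{plugin}}

Put $\lambda_n=\sqrt n(\hat\vartheta_n-\vartheta_0)$ and $\mu_n=\sqrt n\,\nabla F_n(\hat\vartheta_n)$. The quoted facts and a Taylor expansion give
\[
\mu_n=J\lambda_n+\sqrt n\,\nabla F_n(\vartheta_0)+o_p(1).
\]
With probability tending to one, the first-order conditions hold in the following form. We have $\mu_{nj}\ge0$ and $\lambda_{nj}\mu_{nj}=0$ at the null volatility coordinates, and $\mu_{nj}=0$ at the others. These conditions pass to every joint subsequential limit, where they characterize the projection onto $\Lambda$. Hence
\[
(\lambda_n,\mu_n)\to_{\mathcal L}(\lambda^\Lambda,\mu),\qquad\mu=J(\lambda^\Lambda-\mathcal Z).
\]

The vectors $\lambda^\Lambda$ and $\mu$ have disjoint supports. If both vanish at some coordinate, then $\mathcal Z=\lambda^\Lambda-J^{-1}\mu$ lies in one of finitely many proper subspaces. This event has probability zero.

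Pass to an almost surely convergent version. For a null coefficient with $\lambda_j^\Lambda>0$, the estimate is $n^{-1/2+o(1)}$. If $\lambda^\Lambda_j=0$, then $\mu_j>0$, so the estimate is eventually zero. The positive coefficients have errors $O(n^{-1/2})$. Theorem \ref{seasonal}, applied to each realization with $L=\frac12\log n$, gives the result. \hfill$\square$

\section{Lemmas}

Assumptions \ref{a1}--\ref{a2} hold throughout this appendix.

\begin{lemma}\label{fluct}
Let $\theta$ range over a bounded set, with $\alpha\ne0$.

$\mathrm{(i)}$ If $Z_{0,n}\not\equiv0$, then $\|\log Z_{0,n}-E\log Z_{0,n}\|_4\le C\sqrt n$. Moreover, $n^{-1}E\log Z_{0,n}\to\gamma(\theta)$ along the multiples of the greatest common divisor of the active lags of $\theta$.

$\mathrm{(ii)}$ If $\gamma(\theta)=0$, $L\ge1$, $\|\tilde\theta-\theta\|\le e^{-L}$ and $n\le TL^2$, then $\big\|\log^+\|A_{0,n}(\tilde\theta)\|\big\|_{4/3}\le C_TL$.
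\end{lemma}

\begin{proof}
(i) Replacing $\xi_t$ by $\xi_t^*$ changes $\log Z_{0,n}$ by at most $|\log\xi_t-\log\xi_t^*|$. The martingale differences of $\log Z_{0,n}$ are thus bounded by $K_t+EK_t$, and Burkholder's inequality gives the first claim. By superadditivity, the stated limit exists and equals $\gamma^*=\sup_nn^{-1}E\log Z_{0,n}\le\gamma$. By (F2) and the first claim, $E\log\|A_{0,n}\|\le n\gamma^*+O(\sqrt n)$. Hence $\gamma^*=\gamma$.

(ii) For an integer interval $I=(s,t]$, put $D(I)=\log^+\|A_{s,t}(\theta)\|$. This function is subadditive. By (F1), (F2) and (i), $\|D(I)\|_4\le C|I|^{1/2}$. Let $V$ be the maximum of $\sum_iD(I_i)^3$ over families of disjoint subintervals of $(0,n]$.

Take $N$ with $n\le2^N<2n$, and let $\mathcal D_k$ be the partition of $(0,2^N]$ into $2^k$ equal intervals. Every $I_i$ is a disjoint union of dyadic intervals, with at most two from each $\mathcal D_k$. H\"older's inequality gives
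\[
V\le C\sum_{k=0}^N(k+1)^3\sum_{I\in\mathcal D_k}D(I)^3.
\]
Hence
\[
\|V\|_{4/3}\le C\sum_{k=0}^N(k+1)^32^k2^{3(N-k)/2}\le Cn^{3/2}.
\]

Write $A_t(\tilde\theta)=A_t(\theta)+\Delta_t$, where $\|\Delta_t\|\le r\exp(K_{t-1}-L)$, and expand the product. A term with $k$ factors $\Delta_t$ contains $k+1$ unperturbed stretches, possibly empty. Apply $z\le L/4+16z^3/L^2$, valid for $z\ge0$, to its $k$ values $K_{t-1}$ and its $k+1$ values $D(I)$. The norm of the term is at most $(re^{-L/2})^k\exp\{L/4+16(V+\sum_{t=0}^{n-1}K_t^3)/L^2\}$. Summing over all terms,
\[
\log\|A_{0,n}(\tilde\theta)\|\le\frac L4+\frac{16}{L^2}\Big(V+\sum_{t=0}^{n-1}K_t^3\Big)+nre^{-L/2}.
\]
The claim follows.
\end{proof}

The limit theorem in the next lemma is of a standard kind for positive matrix products; compare Hennion (1997). We prove the form that we need.

\begin{lemma}\label{clt}
Let $Z_{s,t}$ be evaluated at $\theta_0$, rescaled by $\mathrm{(F3)}$ so that $\gamma(\theta_0)=0$. There is an integer $b$ such that the following hold.

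$\mathrm{(i)}$ $\|\log Z_{0,n}\|_4\le C\sqrt n$ for multiples $n\ge b$ of $g$. The limit $\sigma^2$ exists and is positive.

$\mathrm{(ii)}$ Given $T$ and a sequence $L\to\infty$, versions of $\{\xi_t\}$, one for each $L$, can be coupled with the $B_a$ so that, for some $\varrho_L\to0$ almost surely, $K_t\le\varrho_LL$ and
\begin{equation}\label{coupling}
L^{-1}\log Z_{s,t}-\sigma\{B_a(t/L^2)-B_a(s/L^2)\}\le\varrho_L
\end{equation}
for all $a$ and all $0\le s\le t\le TL^2$ with $s\equiv t\equiv a\pmod g$. If $t-s\ge b$, the left side is also at least $-\varrho_L$.

$\mathrm{(iii)}$ Multiplying $\alpha_0$ by $1+\eps$, with $0<\eps<1$, increases $\gamma$ by at least $c\eps$.
\end{lemma}

\begin{proof}
Choose $b>r$ so that every multiple of $g$ not smaller than $b-r$ is a sum of elements of $S$. Put $\bar K_t=\sum_{|i-t|\le b+r}K_i$. Let $s,t,u$ be congruent modulo $g$, with $t-s\ge b$ and $u-t\ge b$.

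Given a path from $s$ to $u$, cut out the piece between its last site not exceeding $t-b$ and its first site not smaller than $t+b$. Replace this piece by one that visits $t$ and leaves it by an $\alpha$-step. The operation is boundedly many-to-one, and it changes the logarithm of the weight by at most $C\bar K_t$. Therefore
\begin{equation}\label{additive}
0\le\log Z_{s,u}-\log Z_{s,t}-\log Z_{t,u}\le C\bar K_t.
\end{equation}
Write also $Z_{s,u}=Z^{(0)}+\xi_tZ^{(1)}$, with $Z^{(0)}$ and $Z^{(1)}$ free of $\xi_t$. The same operation, carried out with $\xi_t=1$, shows that
\begin{equation}\label{influence}
P(Z^{(1)}\ge cZ^{(0)})\ge1/2
\end{equation}
for some $c>0$ that does not depend on $s,t,u$.

(i) Let $n,n'\ge b$ be multiples of $g$. By (\ref{additive}) and $\gamma=0$, we have $-C\le E\log Z_{0,n}\le0$. Lemma \ref{fluct}(i) then gives the moment bound. By (\ref{additive}) and independence, $s_n=\var(\log Z_{0,n})$ satisfies $|s_{n+n'}-s_n-s_{n'}|\le C\sqrt{n+n'}$. A sequence that is subadditive up to an increasing error $\phi(n+n')$ with $\sum\phi(n)/n^2<\infty$ has a limiting slope (de Bruijn and Erd\H os, 1952). Hence $\sigma^2$ exists.

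For a multiple $t\in[b,n-b]$ of $g$, put $\varphi_t(x)=E(\log Z_{0,n}\mid\xi_t=x)$. By (\ref{influence}),
\[
\varphi_t(x')-\varphi_t(x)\ge\tfrac12\log\frac{1+cx'}{1+cx}\qquad(x'>x).
\]
So $\var\{\varphi_t(\xi_t)\}$ is bounded away from zero. Since $s_n\ge\sum_t\var\{\varphi_t(\xi_t)\}$, we get $\sigma^2>0$.

(ii) For $0\le a<g$ and $t\equiv a$, $t\ge-g$, put $X_a(t)=\log Z_{a-3gb,\,t}$, and interpolate linearly. The $g$ processes are independent, because $X_a$ uses only the $\xi_t$ with $t\equiv a$. If $s\equiv t\equiv a$ and $t-s\ge b$, then (\ref{additive}) gives
\[
|X_a(t)-X_a(s)-\log Z_{s,t}|\le C\bar K_s.
\]
If $0\le t-s<b$, compare both values with $X_a(t+gb)$. This bounds $|X_a(t)-X_a(s)|$ by $C\sum_{|i-s|\le C}K_i$, which is also an upper bound for $\log Z_{s,t}$.

It follows that $E|X_a(t)-X_a(s)|^4\le C(t-s)^2$, so $L^{-1}X_a(L^2\,\cdot)$ is tight. Cut $[0,TL^2]$ into blocks of length of order $L^{3/2}$. The accumulated errors from (\ref{additive}) and the accumulated block means are $O_p(L^{1/2})$. By (i) and Lyapunov's central limit theorem, the finite-dimensional laws converge to those of $\sigma B_a$. Moreover $\max_{|t|\le2TL^2}K_t=o_p(L)$. Skorokhod's representation and the two preceding bounds give the coupling.

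(iii) If $\alpha_0$ is multiplied by $e^x$, then $\log Z_{0,n}$ is convex in $x$. Its derivative at $x=0$ is the sum over $t$ of $\xi_tZ^{(1)}/(Z^{(0)}+\xi_tZ^{(1)})$. By (\ref{influence}), this sum has expectation at least $cn$ for large multiples $n$ of $g$. Apply Lemma \ref{fluct}(i).
\end{proof}

\begin{lemma}\label{window}
Let $g=1$, and let the coefficients at each site take arbitrary values in $U_{2\delta}$. In each case below there is a stationary sequence $(Q_t,W_t)$ of finite random variables, not depending on the coefficients, with the stated properties.

$\mathrm{(i)}$ If $m\ge3$ or $\beta_0\ne0$, then $EQ_t<\infty$, and $(1+\xi_t)Z_{0,t}Z_{t+j,n}\le Q_tZ_{0,n}$ for $1\le j\le r$ whenever $W_t\le\min(t,n-t)$.

$\mathrm{(ii)}$ If $S=\{1,2\}$ and $\beta_0=0$, then $Q_t$ depends only on $\{\xi_s:s\le t-2\}$, $EQ_t^{1/2}<\infty$, and $Z_{0,t}\le Q_t(1+\xi_{t-1})Z_{0,t-1}$ whenever $W_t\le t$.
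\end{lemma}

\begin{proof}
Choose $b>2r$ so that every integer not smaller than $b-2r$ is a sum of elements of $S$. Call a block of $b$ consecutive sites \emph{good} if $\tau\le\xi_s\le1/\tau$ on it. Below, only constants with the subscript $\tau$ depend on $\tau$.

(i) Tile the sites to the left of $t$, and those to the right of $t+r$, by blocks. Let $I^-$ and $I^+$ be the nearest good blocks on the two sides, and let $\mathcal M$ be the set of sites strictly between them. Let $W_t$ be the largest distance from $t$ to a site of $I^-\cup I^+$.

Split each path at its first site $x$ in $I^-$ and at its last site $x'$ in $I^+$. The outer pieces are the same on both sides of the desired inequality. It therefore suffices to bound $(1+\xi_t)Z_{x,t}Z_{t+j,x'}/Z_{x,x'}$ for $x$ among the first $r$ sites of $I^-$ and $x'$ among the last $r$ sites of $I^+$. The numerator is at most $C_\tau\prod_{s\in\mathcal M}C(1+\xi_s)$.

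For any $i\in S$ and any residue class modulo $i$, there is a path from $x$ to $x'$ that crosses $\mathcal M$ by steps of length $i$ in that class. If $\beta_{i0}>0$ for some $i$, we can use $\beta$-steps to get $Z_{x,x'}\ge c_\tau c^{|\mathcal M|}$. Otherwise take $i=m\ge3$. The $m$ paths partition $\mathcal M$, and the geometric mean of their weights gives
\[
Z_{x,x'}\ge c_\tau\prod_{s\in\mathcal M}c\,\xi_s^{1/m}.
\]
In both cases we can take $Q_t=C_\tau\prod_{s\in\mathcal M}Y_s$, where $Y_s=C(1+\xi_s)(1+\xi_s^{-1/3})$.

Assumption \ref{a1} gives $EY_s<\infty$. By dominated convergence, we can fix $\tau$ so that the product of the $Y_s$ over a block, times the indicator that the block is not good, has expectation at most $1/2$. Summing over the numbers of bad blocks on the two sides gives $EQ_t\le4C_\tau(EY_s)^{r+1}$.

(ii) Tile the sites $s\le t-2$. Let $I^-$ be the nearest good block, let $\mathcal M$ be the set of sites strictly between $I^-$ and $t-1$, and put $W_t=t-\min I^-$. For $x$ as above,
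\[
Z_{x,t}\le C_\tau(1+\xi_{t-1})\prod_{s\in\mathcal M}C(1+\xi_s).
\]
One path from $x$ to $t-1$ uses exactly the odd sites of $\mathcal M$, and another uses exactly the even sites. Hence $Z_{x,t-1}\ge c_\tau\prod_{s\in\mathcal M}c\,\xi_s^{1/2}$. Take $Q_t=C_\tau\prod_{s\in\mathcal M}C(1+\xi_s)\xi_s^{-1/2}$. The square root of each factor is integrable, so the summation in (i) gives $EQ_t^{1/2}<\infty$ for small $\tau$.
\end{proof}

\begin{lemma}\label{tail}
Let $S=\{1\}$ or $\{1,2\}$, let $k\ge m$, and let $\Pi$ be as in the proof of Theorem \ref{modulus}. If $\zeta_1,\dots,\zeta_k>0$ are independent and $P(\zeta_i\le x)\le C\sqrt x$, then for small $\eps$,
\[
E\log\{1+\eps/\Pi(\zeta_1,\dots,\zeta_k)\}\le C\eps^{m/2}|\log\eps|^{k-1}.
\]
If $\zeta_i=\xi_i$, the reverse inequality holds with a positive constant.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_k$ be independent standard exponential variables. Each $\zeta_i$ is stochastically larger than $ce^{-2E_i}$. For small $x_0$, the law of $\xi_i$ dominates a positive multiple of the law of $x_0e^{-2E_i}$. It therefore suffices to prove both bounds for $\zeta_i=e^{-2E_i}$. Then $\Pi=e^{-2X}$, where $X$ is the smallest sum of the $E_i$ over the interior points of an admissible sequence. We claim that
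\begin{equation}\label{Xtail}
P(X>x)\asymp(1+x)^{k-m}e^{-mx},\qquad x\ge0.
\end{equation}

For $m=1$, $X$ has a gamma law with shape $k$, and (\ref{Xtail}) is immediate. Let $m=2$. The odd indices form an admissible set of interior points, and so do the even ones. Their sums are independent gamma variables whose shapes add up to $k$. This gives the upper bound.

For the lower bound, let $n_1,\dots,n_{k-1}\ge0$ be integers with sum $\lfloor x\rfloor+1$, and put $n_0=n_k=0$. Every admissible sequence meets each pair $\{i,i+1\}$, $1\le i<k$. Hence $X>x$ on the event that $\lfloor E_i\rfloor=n_{i-1}+n_i$ for all $i$. These events are disjoint, each has probability at least $ce^{-2x}$, and their number is at least $c(1+x)^{k-2}$. This proves (\ref{Xtail}).

Finally, integration by parts gives
\[
E\log(1+\eps e^{2X})\asymp\eps+\int_0^\infty\min(1,\eps e^{2x})(1+x)^{k-m}e^{-mx}dx\asymp\eps^{m/2}|\log\eps|^{k-1}.\qedhere
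\]
\end{proof}

\begin{lemma}\label{rootn}
Under Assumptions \ref{a3}--\ref{a4} and for small $\delta$, $\sqrt n(\hat\theta_n-\theta)=O_p(1)$ under $P_\theta$, uniformly in $\theta\in U_\delta$.
\end{lemma}

\begin{proof}
It suffices to consider true values $\theta_n\to\theta\in U_\delta$. Build all stationary solutions from the same innovations. The formula $h_t=\omega\sum_{s\le t}Z_{s,t}$ shows that $y_t^2(\theta_n)$ is dominated by the solution $\bar y_t^2$ at the upper corner of $U_\delta$. It also shows that $y_t^2(\theta_n)\to y_t^2(\theta)$ almost surely. The variable $D=\sum_{k\ge0}\rho^k\bar y_{-k}^2$ is finite, because $\bar y_t$ has a fractional moment.

Put $x_{t0}=\sqrt{w_t}$, $x_{tk}=\sqrt{w_t}\,y_{t-k}^2$ for $1\le k<t$, and $x_{tk}=0$ for $k\ge t$. Then $0\le x_{tk}\le\rho^{-k}$. The error $e_t=\sqrt{w_t}\{y_t^2-\tilde h_t(\theta_n)\}$ is the sum of two terms. The first is the martingale difference $\sqrt{w_t}\,\tilde h_t(\theta_n)(\xi_t-1)$, which has bounded conditional variance. The second is bounded by $C\rho^tD\xi_t$.

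If $\hat\theta_n\ne\theta_n$, put $u_k=\{\psi_k(\hat\theta_n)-\psi_k(\theta_n)\}/\|\hat\theta_n-\theta_n\|$. Then $|u_k|\le C\rho^{2k}$. Comparing the objective function at $\hat\theta_n$ and at $\theta_n$ gives
\begin{equation}\label{basic}
\|\hat\theta_n-\theta_n\|\,\frac1n\sum_{t=1}^n\Big(\sum_ku_kx_{tk}\Big)^2\le\frac Cn\sum_k\rho^{2k}\Big|\sum_{t=1}^ne_tx_{tk}\Big|=O_p(n^{-1/2}).
\end{equation}

By bounded convergence and the ergodic theorem, each $n^{-1}\sum_tx_{tk}x_{tl}$ converges in probability to its stationary expectation under $\theta$. The geometric bounds then show that the quadratic form in (\ref{basic}) converges, uniformly over $|u_k|\le C\rho^{2k}$, to
\[
E_\theta\bigg(\frac{u_0+\sum_{k\ge1}u_ky_{t-k}^2}{1+\sum_{k\ge1}\rho^ky_{t-k}^2}\bigg)^2.
\]
This limit is continuous in $u$ for coordinatewise convergence. It is positive for $u\ne0$, since no $\xi_s$ is a function of the earlier innovations.

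By compactness, it remains to show that $0$ is not a limit of possible values of $u$. If it were, then at some point of $U_\delta$ the map $\psi$ would either share its value with another point of $\Theta$ or have a vanishing directional derivative. Let $(\dot\omega,\dot\alpha,\dot\beta)\ne0$ be the difference of the two points or the direction. In both cases
\[
\dot\alpha(z)\{1-\beta(z)\}+\alpha(z)\dot\beta(z)=0.
\]
If $p=0$, this gives $\dot\alpha=0$. If $p\ge1$, coprimality gives $\dot\beta=(1-\beta)\chi$ and $\dot\alpha=-\alpha\chi$ for a polynomial $\chi$ with $\chi(0)=0$. Since $\alpha_q+\beta_p>0$, the degrees force $\chi=0$. The equation for $\psi_0$ then gives $\dot\omega=0$, a contradiction.
\end{proof}

\begin{lemma}\label{tv}
Let Assumptions \ref{a3}--\ref{a4} hold, and let $\eps_n>0$. The total variation distance between $P_{\theta_n}$ and $P_{\theta_0}$ tends to zero in each of the following cases:

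$\mathrm{(a)}$ $\theta_n=\theta_0+\eps_n\one$, where $n\eps_n^\iota\to0$ and $E|y_t|^{2\iota}<\infty$ for some $\iota\in(0,2]$;

$\mathrm{(b)}$ $\theta_n=(\omega_0,(1+\eps_n)\alpha_0',\beta_0')'$, where $n\eps_n^2\to0$.
\end{lemma}

\begin{proof}
Add $\{\eta_t:t\le0\}$ to the observations. This can only increase the distance, and the added variables have the same law under both parameters. Let $h_t$ and $h_t+d_t$ be the conditional variances of $y_t$ under $\theta_0$ and $\theta_n$, given these variables and $y_1,\dots,y_{t-1}$. We work under $\theta_0$. The monotonicity and continuity noted in the proof of Lemma \ref{rootn} show that $d_t\ge0$ and that $D_n=\max_{1\le t\le r}d_t\to0$ almost surely.

In case (a), for $t>r$,
\[
d_t=\sum_{i=1}^p(\beta_{i0}+\eps_n)d_{t-i}+\eps_n\Big(\sum_{i=1}^qy_{t-i}^2+\sum_{i=1}^ph_{t-i}\Big).
\]
Hence $d_t\le C\rho^tD_n+C\eps_n\sum_{k\ge1}\rho^k(y_{t-k}^2+h_{t-k})$. The last series is stationary and has a finite moment of order $\iota$. In case (b), the corresponding recursion gives $d_t\le C\rho^tD_n+\eps_nh_t$.

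Let $p_t$ and $q_t$ be the two conditional densities, and put $\mathcal H_t=\int(\sqrt{p_t}-\sqrt{q_t})^2$. Assumption \ref{a4} gives $\mathcal H_t\le C\min\{1,(d_t/h_t)^2\}$. Since $h_t\ge\omega_0$ and $\min(1,x^2)\le x^\iota$, we obtain $\sum_{t\le n}\mathcal H_t=o_p(1)$ in both cases.

The variable $z_t=\sqrt{q_t(y_t)/p_t(y_t)}-1$ has conditional mean $-\mathcal H_t/2$ and conditional second moment at most $\mathcal H_t$. By Lenglart's inequality, $\sum z_t$ and $\sum z_t^2$ are $o_p(1)$. Therefore the likelihood ratio $\prod_{t\le n}(1+z_t)^2$ tends to one in probability. The distance equals $E\{1-\prod_{t\le n}(1+z_t)^2\}_+$, which tends to zero.
\end{proof}

\end{document}
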